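# Guessing Counter-Models in Standpoint Logic Takes Nearly Quadratically Many Bits, Unless NP Is Easy on Average for coNP/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyon and Gómez Álvarez proposed to refute a standpoint formula by guessing one *coloring* of its subformulae and then building a counter-model in polynomial time. A coloring has linearly many bits. We observe that one coloring does not suffice, and ask how many bits any procedure of this kind must guess. For inputs of length $n$ with $m$ boxes and standpoints, $O(nm)$ bits are enough. Assuming that NP is hard on average for coNP/poly, we show that this is optimal up to a factor $n^{\varepsilon}$ whenever $m$ is a fixed positive power of $n$. In particular, under this assumption no polynomial-time procedure finds counter-models from $O(n^{2-\varepsilon})$ guessed bits, and no efficient SAT encoding with efficiently decodable counter-models has $O(n^{2-\varepsilon})$ variables. This holds already for S5 formulae of modal depth one. The earlier lower bounds on guessing known to us do not exceed the input length. We also show that some average-case assumption is unavoidable: if $\Sigma_2^p$ is easy on average in the errorless sense, then polynomial-size circuits find counter-models with probability $2^{-O(n\log n)}$.

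## 1 Introduction

**Standpoint Logic and Coloring.** Standpoint logic (Gómez Álvarez and Rudolph 2021) lets conflicting perspectives coexist in one knowledge base while keeping propositional satisfiability in NP. When an expected consequence fails, a user wants a counter-model that explains why. Lyon and Gómez Álvarez (2022) gave nested sequent calculi for the logic, along with an economical way to obtain such explanations. Their algorithm guesses a *coloring*, which marks one conjunct of each relevant conjunction as active. It then follows a single thread of proof-search, and reads off a counter-model if that thread stays open.

A counter-model to a formula of length $n$ may assign about $n$ variables at about $n$ precisifications, whereas a coloring has at most $n$ bits. Coloring would thus compress quadratic certificates to linear ones. As stated, however, it misses counter-models.

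**Example 1.** Let $\varphi:=\Diamond_*(p\land\neg p)\lor\Box_*p\lor\Box_*\neg p$. Any model with two precisifications that disagree on $p$ falsifies $\varphi$. There are two colorings. If the conjunct $p$ is active, it is propagated to the nesting created by $\Box_*\neg p$, and the thread closes. The other case is symmetric. Hence every coloring, kept fixed during the run, closes on an invalid input. This contradicts Lem. 2 and Thm. 3(1) of Lyon and Gómez Álvarez (2022).

Their calculi and their coNP bound are unaffected, as one can guess separately for each component of the sequent (Thm. 1). This repair takes quadratically many bits. The same overhead occurs in the small-model argument for S5 (Ladner 1977), in SAT encodings of S5 (Caridroit et al. 2017), and in translations that copy a formula for each precisification (Gómez Álvarez, Rudolph, and Strass 2022). We therefore ask: *can some other kind of guess, processed by an arbitrary polynomial-time algorithm, deliver the saving that coloring promised?*

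**Limited Non-Determinism.** An algorithm that guesses $g$ bits succeeds with probability at least $2^{-g}$ when the bits are drawn at random. Paturi and Pudlák (2010) bounded such probabilities for circuit satisfiability under exponential hardness assumptions. Closest to our work is Drucker (2013). He proved that, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time algorithm satisfies all satisfiable formulae of description length $N$ with probability $2^{-N^{1-\varepsilon}}$. Drucker, Nederlof, and Santhanam (2016) gave related bounds for parameterized problems. Ilango, Lombardi, and Tu (2026), additionally assuming obfuscation, obtained near-optimal bounds for inverting a function on many independent challenges.

In all these results the exponent is at most the input length. Our question begins above that threshold, where the input is too short to list independent hard instances.

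Our main contribution is a negative answer under an average-case form of $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$: the quadratic repair is optimal up to a factor $n^\varepsilon$ (Thm. 2). To our knowledge, this is the first such bound, for a natural NP search problem, that polynomially exceeds the input length.

Our second contribution is the construction behind it. Each precisification expands a short seed into almost $n$ queries to an NP language. It does so in several rounds, with the answers of one round hashed to select the queries of the next. Unless the language is easy on average for co-non-deterministic circuits, each round forces efficiently verifiable sets containing the result to be larger.

The proof borrows several ideas. Conditioning on correct prefixes and then counting non-deterministically follows Drucker (2013). Queries with small overlaps come from Nisan and Wigderson (1994). Forcing correct answers by stating how many are positive is the census technique (Mahaney 1982). Alternating between computational entropy and hashing is familiar from Håstad et al. (1999).

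Last, we apply a technique of Hirahara (2021) to show that any lower bound of order $n^{1+\varepsilon}$ implies average-case hardness of $\Sigma_2^p$ (Thm. 3).

**Organization of Paper.** Sect. 2 defines the problem and proves the upper bound. Sect. 3 develops the construction. Sect. 4 expresses it in standpoint logic and proves the lower bound and its partial converse. Sect. 5 concludes.

## 2 Standpoint Logic

We use the setting of Lyon and Gómez Álvarez (2022).

**Definition 1 (Syntax and Semantics).** Let $\mathcal S$ be a finite set of standpoints containing $*$. Formulae are generated by
$$\varphi::=p\mid\neg p\mid\varphi\lor\varphi\mid\varphi\land\varphi\mid\Box_s\varphi\mid\Diamond_s\varphi\qquad(s\in\mathcal S).$$
We write $\overline\varphi$ for the negation normal form of $\neg\varphi$. A *model* $\langle\Pi,\sigma,\delta\rangle$ has a set $\Pi$ of precisifications, non-empty sets $\sigma(s)\subseteq\Pi$ with $\sigma(*)=\Pi$, and a valuation $\delta$. The modalities $\Box_s$ and $\Diamond_s$ quantify universally and existentially over $\sigma(s)$.

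An input *sequent* is $\Gamma\vdash\varphi$, where $\Gamma$ is a set of statements $s\preceq s'$ with $s,s'\neq *$. A *counter-model* is a model with $\sigma(s)\subseteq\sigma(s')$ for each such statement, together with a precisification falsifying $\varphi$. A sequent is *invalid* if it has a counter-model. We let $\preceq^*_\Gamma$ be the least preorder that contains $\Gamma$ and has $*$ as a greatest element.

**Definition 2 (Length and Width).** The *length* of $\Gamma\vdash\varphi$ is $|\Gamma|+|\mathcal S|$ plus the number of nodes in the syntax tree of $\varphi$. Its *width* is $|\mathcal S|$ plus the number of box occurrences. A sequent is *flat* if $\mathcal S=\{*\}$ and it has the form
$$\emptyset\vdash\Diamond_*\theta\lor\Box_*\psi_1\lor\dots\lor\Box_*\psi_q,$$
where $\theta$ and the $\psi_i$ contain no modalities.

Flat sequents are S5 formulae of modal depth one. We number symbols so that a sequent of length at most $n$ takes $O(n\log n)$ bits. Models are written as explicit tables, and logarithms are binary.

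**Definition 3 (Finder and Cost).** A *finder* is a family of polynomial-size randomized circuits $A_n$ whose inputs are the sequents of length at most $n$. It has *cost* $g(n)$ on a class of inputs if, on each invalid input of the class, $A_n$ outputs a counter-model with probability at least $2^{-g(n)}$.

This covers every polynomial-time procedure that produces a counter-model from $g(n)$ suitably guessed bits. In particular, it covers the following repair of coloring, which retains the original counter-model construction.

**Theorem 1 (Upper Bound).** *There is a polynomial-time procedure that, on every invalid sequent of length $n$ and width $m$, outputs a counter-model for some guess of at most $(m+1)n$ bits.*

*Proof.* We work with occurrences of subformulae. Reserve $m+1$ components: a root, a nesting labeled $s$ for each $s\in\mathcal S$, and a nesting labeled $s$ for each occurrence $\Box_s\psi$. For each component, guess one conjunct of every conjunction. Start with $\varphi$ in the root and with the empty nestings for $\mathcal S$, and close under these steps:

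- A disjunction adds both disjuncts to its component.
- A conjunction adds the conjunct guessed for its component.
- An occurrence $\Box_s\psi$ creates its reserved nesting, if absent, and adds $\psi$ to it.
- An occurrence $\Diamond_s\psi$ adds $\psi$ to every nesting with a label $s'\preceq^*_\Gamma s$, and also to the root if $s=*$.

This takes polynomial time. Suppose that no component contains both $p$ and $\neg p$. Let $\Pi=\sigma(*)$ consist of the components present. For $s\ne *$, let $\sigma(s)$ consist of the nestings with labels $s'\preceq^*_\Gamma s$. Make $p$ true at the components not containing $p$. This model respects $\Gamma$, and by induction on formulae, every member of a component is false there. It is thus a counter-model.

It remains to find a guess without a clash. Given any counter-model, map the root to a precisification falsifying $\varphi$, the nesting for $s$ to an element of $\sigma(s)$, and the nesting for a false $\Box_s\psi$ to an element of $\sigma(s)$ falsifying $\psi$. In each component, guess conjuncts that are false at its image whenever possible. Every formula added is then false at the image of its component, so no clash arises. ∎

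A *non-deterministic circuit* accepts an input if some setting of its auxiliary inputs yields the output 1. Circuit size includes all inputs. Our assumption is the following.

**Definition 4 (Hypothesis H).** *There are a language $L\in\mathrm{NP/poly}$, distributions $\mu_\ell$ on $\{0,1\}^\ell$ sampled by polynomial-size circuits, and a constant $c$, such that no polynomial-size family of non-deterministic circuits computes the complement of $L$ with error at most $\ell^{-c}$ under $\mu_\ell$ for all large $\ell$.* Errors in both directions are counted.

Hypothesis H asks only for superpolynomial hardness on an inverse-polynomial share of the instances. A hard language in NP is of course enough.

**Example 2.** Rudich (1997) conjectured the existence of *super-bits* (see also Tzameret and Zhang 2024). These are polynomial-size generators from $\ell-1$ to $\ell$ bits such that no small non-deterministic circuit accepts uniform strings noticeably more often than generated ones. They imply H. Let $L$ be the range, and let $\mu_\ell$ be the even mixture of uniform and generated strings. A circuit for the complement with error $1/\ell$ would accept uniform strings with probability at least $1/2-2/\ell$, and generated ones with probability at most $2/\ell$.

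## 3 Confinement by Non-Deterministic Circuits

We will show that a cheap finder places certain random strings in small sets with verifiable membership. This section constructs strings for which that is difficult.

**Definition 5 (Confinement).** A random string $X$ of fixed length is *$(K,\eta)$-confined in size $S$* if some non-deterministic circuit of size at most $S$ accepts at most $2^K$ strings, and accepts $X$ with probability at least $1-\eta$.

We use three standard facts.

**(F1) Counting.** Given a non-deterministic circuit $E(x,w)$ and a real $\vartheta>0$, there is a non-deterministic circuit of size polynomial in that of $E$ which accepts every $x$ having at least $\vartheta$ accepted strings $w$, and rejects every $x$ having at most $\vartheta/2$. This is the protocol of Goldwasser and Sipser (1986), amplified and with its coins fixed.

**(F2) Hashing.** Every $k\times t$ Toeplitz matrix $h$ over $\mathbb F_2$ is computed by a circuit of size $(t+k)\log^{O(1)}(t+k)$ (Schönhage 1977). If $h$ is uniform and $W$ is independently uniform on at least $2^k/\eta^2$ strings, then $(h,h(W))$ is within statistical distance $\eta$ of uniform. This is the leftover hash lemma (Håstad et al. 1999).

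**(F3) Sampling.** Let $f(\omega,\xi)\in[0,Q]$, where $\omega$ is random and $\xi\in\{0,1\}^t$. There is a list of $O(tQ^2/\eta^2)$ values of $\omega$ over which the mean of $f(\cdot,\xi)$ is within $\eta$ of its expectation, for all $\xi$ simultaneously. This follows from Hoeffding's inequality and a union bound.

Fix an integer $R\ge22$. Let $\ell$ be sufficiently large, and let $L\subseteq\{0,1\}^\ell$ be accepted by a non-deterministic circuit of size at most $2\ell$. For $1\le r\le R$, put
$$\eta_r:=(100\ell)^{-2^{r-1}},\qquad B:=1/\eta_R,\qquad k_r:=B^{r-1},\qquad K_r:=B^{r+1},$$
$$b:=B^8,\qquad\lambda:=\lceil(2R+4)\log B\rceil.$$
Note that $\eta_{r+1}=\eta_r^2$, and that $B$ and $2^\lambda$ are polynomial in $\ell$. Polynomial bounds below may depend on $R$, but not on $L$.

Choose sets $I_1,\dots,I_{k_R}\subseteq\{1,\dots,2\ell^2\}$ of size $\ell$ whose pairwise intersections have size at most $\log k_R$. As in Nisan and Wigderson (1994), take a field of size between $\ell$ and $2\ell$, and use the graphs, over $\ell$ fixed points, of distinct polynomials of degree at most $\log k_R$.

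**Definition 6 (Round).** A *key* $y$ consists of strings $y_1,\dots,y_b\in\{0,1\}^{2\ell^2}$ and a matrix $M\in\mathbb F_2^{\ell\times\lambda}$. An *address* for round $r$ is $a=(a_1,\dots,a_{k_r})$ with $a_i\in\{0,1\}^\lambda$. The *queries* are
$$x_{i,j}:=y_j|_{I_i}\oplus Ma_i\qquad(1\le i\le k_r,\ 1\le j\le b).$$
The *answer* $v_{i,j}$ is 1 if $x_{i,j}\in L$, and 0 otherwise. The $i$th *group* is the string $a_iv_{i,1}\cdots v_{i,b}$. We let $G_r(y,a)$ be $y$ followed by all groups in order.

A key has $o(B^9)$ bits, and $G_r(y,a)$ has $O(B^{R+7})$ bits. We first treat uniformly random addresses.

**Lemma 1.** *Let $y$ and $a$ be uniform and independent. If $G_r(y,a)$ is $(K_r,4\eta_1)$-confined in size $S$, then a non-deterministic circuit of size $\mathrm{poly}(S,\ell)$ computes the complement of $L$ on all but a $1/\ell$ fraction of $\{0,1\}^\ell$.*

*Proof.* Write $X:=G_r(y,a)$ and $K:=K_r$, and let $T$ be the confining set. Let $N(u)$ count the members of $T$ with prefix $u$, and put
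$$P(u):=\log(1+N(u))\in[0,K+1].$$
Since $P$ does not increase along the prefixes of $X$, some group $i$ lowers it by at most $(K+1)/k_r\le2B^2$ in expectation. Fix this $i$.

Let $u_0$ be the prefix of $X$ preceding group $i$, and set $u_1:=u_0a_i$ and $u_{j+1}:=u_jv_{i,j}$ for $1\le j\le b$. The drops $d_j:=P(u_j)-P(u_{j+1})$ are non-negative and satisfy
$$\sum_{j=0}^b d_j\le K+1,\qquad\mathbb E\sum_{j=0}^b d_j\le2B^2.\tag{1}$$

Draw $J$ uniformly and independently from $\{1,\dots,b\}$. Put $x:=x_{i,J}$ and $u:=u_J$, noting that $x$ is uniform. We score the claim "$x\notin L$" by
$$Z:=\log\bigl(1+N(u)+N(u0)\bigr)=P(u)+\gamma,\qquad\text{where }\gamma:=\log\Bigl(1+\frac{N(u0)}{1+N(u)}\Bigr).$$

*Step 1: the expectation of $P(u)$ hardly depends on $x$.* Let $\Lambda:=\mathbb E P(u)$ and $\Delta(\xi):=\mathbb E[P(u)\mid x=\xi]-\Lambda$. We claim that
$$\mathbb E|\Delta(x)|\le5/B.\tag{2}$$
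Let $\chi$ be the function $\operatorname{sign}\Delta$ minus its mean. It has mean 0 and variance at most 1, and ranges in an interval of length 2. Put $Y_j:=\frac1b\sum_{j'>j}\chi(x_{i,j'})$. As $\mathbb E\Delta(x)=0$ and $P(u)=P(u_0)-\sum_{j<J}d_j$, we have
$$\mathbb E|\Delta(x)|=\mathbb E[P(u)\chi(x)]=\mathbb E[P(u_0)\chi(x)]-\mathbb E\sum_{j=0}^{b-1}d_jY_j.$$

In the first term, $u_0$ does not involve $a_i$, so we may average $\chi(x)$ over $a_i$ first. For each $j$, the $2^\lambda$ strings $y_j|_{I_i}\oplus M\alpha$, with $\alpha\in\{0,1\}^\lambda$, are uniform and pairwise independent. The average of $\chi$ over them therefore has expected absolute value at most $2^{-\lambda/2}$. Hence the first term is at most $(K+1)2^{-\lambda/2}\le2/B$.

In the second term, the queries $x_{i,1},\dots,x_{i,b}$ are independent and uniform. Hoeffding's inequality gives $\Pr[|Y_j|>B^{-3}]\le2e^{-B^2/2}$ for each $j$. By (1) and $|Y_j|\le2$, the term has absolute value at most
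$$B^{-3}\cdot2B^2+2(K+1)\cdot2b\,e^{-B^2/2}\le3/B.$$
This proves (2).

*Step 2: $\gamma$ reveals the answer.* If $x\in L$, then $u_{J+1}=u1$, and so
$$\frac{N(u0)}{1+N(u)}=1-2^{-d_J}\le d_J\ln2.$$
Thus $\gamma\le d_J$.

If $x\notin L$, then $u_{J+1}=u0$. Let $F$ be the indicator of $X\notin T$, and observe that $N(u0)\ge1$ when $F=0$. Since $\log(1+z)\ge z$ on $[0,1]$,
$$\gamma\ge\frac{N(u0)}{1+N(u)}=2^{-d_J}\frac{N(u0)}{1+N(u0)}\ge\frac{1-d_J-F}{2}.$$

Define $e(\xi):=|\Delta(\xi)|+\mathbb E[d_J+F\mid x=\xi]$. By (1) and (2),
$$\mathbb E\,e(x)\le5/B+2B^2/b+4\eta_1\le10\eta_1.$$
By Markov's inequality, $e(\xi)\le0.1$ for all but a $100\eta_1=1/\ell$ fraction of the strings $\xi$. Call these strings *good*. For good $\xi$,
$$\mathbb E[Z\mid x=\xi]\ \begin{cases}\le\Lambda+0.1&\text{if }\xi\in L,\\ \ge\Lambda+0.4&\text{if }\xi\notin L.\end{cases}\tag{3}$$

*Step 3: a high score can be certified.* Let $\omega$ consist of $J$, $a$, and all bits of $y$ except $y_J|_{I_i}$. Then $\omega$ is independent of $x$. Moreover, $\omega$ and $x=\xi$ determine the missing bits as $\xi\oplus Ma_i$, so we may write $Z=Z(\omega,\xi)$.

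Fix $\omega$. An answer $v_{i',j}$ with $j\ne J$ is then constant. An answer $v_{i',J}$ with $i'<i$ depends on at most $|I_i\cap I_{i'}|\le\log k_R$ bits of $\xi$, so it has a table of polynomial size. No other answers occur in $u$. Hence a deterministic circuit of polynomial size computes $u$ from $\xi$.

Since $Z\in[0,K+2]$, (F3) provides $\omega_1,\dots,\omega_Q$, with $10\le Q\le\mathrm{poly}(\ell)$, over which the mean of $Z(\cdot,\xi)$ is within $0.1$ of $\mathbb E[Z\mid x=\xi]$ for every $\xi$. Consider
$$W(\xi):=\prod_{h=1}^Q2^{Z(\omega_h,\xi)}.$$
Each factor is the size of a disjoint union of a singleton, the members of $T$ extending $u$, and those extending $u0$. Thus $W(\xi)$ counts the tuples accepted, together with $\xi$, by a non-deterministic circuit of size $\mathrm{poly}(S,\ell)$.

Let $\vartheta:=2^{Q(\Lambda+0.3)}$. By (3), a good $\xi\notin L$ has $W(\xi)\ge\vartheta$, and a good $\xi\in L$ has $W(\xi)\le2^{Q(\Lambda+0.2)}\le\vartheta/2$. Now apply (F1). ∎

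The addresses of late rounds are too long to be written into a formula once for each precisification. We therefore obtain them by hashing the preceding round. Its output has little entropy, but a failure of confinement can take the place of entropy.

**Lemma 2.** *Let $r<R$, let $X$ be a random string of length $t\le B^{R+8}$, and let $y$ be an independent uniform key. Suppose that, for every $\lambda k_{r+1}\times t$ Toeplitz matrix $h$, the string $G_{r+1}(y,h(X))$ is $(K_{r+1},\eta_{r+1})$-confined in size $S$. Then at least one of the following holds:*

1. *$X$ is $(K_r,\eta_r)$-confined in size $\mathrm{poly}(S,\ell)$;*
2. *$G_{r+1}(y,a)$, with $a$ uniform, is $(K_{r+1},4\eta_r)$-confined in size $S$.*

*Proof.* Write $\eta:=\eta_r$, and let $D_h$ be the confining circuit for $h$. For $w\in\{0,1\}^t$, put
$$f(w):=\Pr_{h,y}\bigl[D_h\text{ rejects }G_{r+1}(y,h(w))\bigr].$$
Since $\mathbb E f(X)\le\eta^2$, we have $f(X)\le\eta$ with probability at least $1-\eta$.

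By (F3), fix polynomially many pairs $(h,y)$ whose rejection frequency $\tilde f(w)$ is within $\eta$ of $f(w)$ for all $w$. Let $T:=\{w\mid\tilde f(w)\le2\eta\}$. Then $\Pr[X\in T]\ge1-\eta$, and $f\le3\eta$ on $T$.

For a fixed key, each answer $v_{i,j}$ depends only on the $\lambda$ bits of $a_i$. Hence $w\mapsto G_{r+1}(y,h(w))$ has a deterministic circuit of polynomial size for each fixed pair. Membership in $T$ is witnessed by accepting computations of $D_h$ for at least a $1-2\eta$ fraction of the pairs. So $T$ has a non-deterministic circuit of size $\mathrm{poly}(S,\ell)$. If $|T|\le2^{K_r}$, statement 1 follows.

Otherwise, let $W$ be uniform on $T$. As $K_r=B^{r+1}\ge\lambda k_{r+1}+2\log(1/\eta)$, (F2) shows that $(h,h(W))$ is within $\eta$ of $(h,a)$. Therefore
$$\Pr_{h,y,a}\bigl[D_h\text{ rejects }G_{r+1}(y,a)\bigr]\le\mathbb E f(W)+\eta\le4\eta.$$
Some fixed $h$ meets this bound, which gives statement 2. ∎

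## 4 The Cost of Finding Counter-Models

We now let each precisification carry out all $R$ rounds. The rounds are described once, under a diamond, while each box supplies only a short tag.

**Definition 7 (Chain and Tag).** Fix Toeplitz matrices $h_1,\dots,h_{R-1}$ of the appropriate dimensions. A *seed* $z$ consists of an address $a$ for round 1 and keys $y^1,\dots,y^R$. Its *chain* is
$$X_1(z):=G_1(y^1,a),\qquad X_{r+1}(z):=G_{r+1}\bigl(y^{r+1},h_r(X_r(z))\bigr).$$
Its *tag* is $\tau(z):=(z,c_1,\dots,c_R)$, where $c_r$ is the number of positive answers in round $r$. We write $X_r$ for $X_r(z)$ with $z$ uniform.

Tags have a fixed length of at most $B^9$ bits. From now on, polynomial bounds may also depend on the finder under consideration, but not on the matrices $h_r$.

**Lemma 3.** *Let $\beta,\varepsilon\in(0,1]$ and $R\ge22/\varepsilon$. Suppose that a finder has cost $O(n^{1+\beta-\varepsilon})$ on flat sequents of length at most $n$ and width at most $n^\beta$. Then, for all $h_1,\dots,h_{R-1}$, the string $X_R$ is $(K_R,\eta_R)$-confined in size $\mathrm{poly}(\ell)$.*

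*Proof.* Let $C$ be a circuit whose inputs are a purported tag, claimed answers for all rounds, and a purported witness for each query. It computes the chain and its queries from the claimed answers. It accepts if every answer claimed positive has a valid witness for $L$, and exactly $c_r$ answers are claimed positive in each round $r$. There are $O(B^{R+7})$ queries, each requiring $O(\ell)$ gates. Including the products $Ma_i$, the counters, and the hashing from (F2), $C$ has size at most $B^{R+8}$.

On the tag $\tau(z)$, the true answers with suitable witnesses are accepted, and no other answers are. To see the latter, suppose that the claims before round $r$ are true. Then the queries of round $r$ are the true ones. The answers claimed positive form a subset of the positive answers and have the same cardinality, so the claims of round $r$ are true as well.

Introduce a propositional variable for each input and gate of $C$. Let $\theta$, of length $O(B^{R+8})$, state that all gates are evaluated correctly and that $C$ accepts. Let $\psi_\tau$ be the conjunction of literals setting the tag inputs to $\tau$. With $q:=\lceil B^{\beta R}\rceil$, define the flat sequent
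$$\Phi(\tau_1,\dots,\tau_q)\ :=\ \emptyset\vdash\Diamond_*\overline\theta\lor\Box_*\overline{\psi_{\tau_1}}\lor\dots\lor\Box_*\overline{\psi_{\tau_q}}.$$
In its counter-models, $\theta$ holds everywhere and each $\psi_{\tau_i}$ holds somewhere. If $\tau_i=\tau(z_i)$ for all $i$, then one accepting evaluation of $C$ for each $i$ gives a counter-model. Furthermore, every counter-model displays $X_R(z_i)$ at each precisification satisfying $\psi_{\tau_i}$.

For large $\ell$, this sequent has length $O(B^{R+8}+qB^9)\le n:=B^{R+10}$ and width $q+1\le n^\beta$. Since
$$(R+10)(1+\beta-\varepsilon)\le R+\beta R-\varepsilon R+20\le R+\beta R-2,$$
the finder has cost $g=O(qB^{R-2})$ on it. Hence $g+qB^9\le qB^{R-1}$.

Consider the following randomized circuit of polynomial size. It draws $q$ uniform strings of tag length, runs the finder on the resulting sequent, and outputs the $q$ displayed strings, with a default output on failure. For all seeds $z_1,\dots,z_q$, it outputs $(X_R(z_1),\dots,X_R(z_q))$ with probability at least $2^{-qB^{R-1}}$.

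Let $N(w_1,\dots,w_i)$ count the coin sequences on which its output begins with $w_1,\dots,w_i$. For independent copies $W_1,\dots,W_q$ of $X_R$, we always have
$$\sum_{i=1}^q\log\frac{N(W_1,\dots,W_{i-1})}{N(W_1,\dots,W_i)}\le qB^{R-1},$$
and all summands are non-negative. By averaging, there are an index $i$ and a value $\vec w$ of $(W_1,\dots,W_{i-1})$ such that
$$\mathbb E\log\frac{N(\vec w)}{N(\vec w,X_R)}\le B^{R-1}.$$
Put $\vartheta:=N(\vec w)2^{-B^R}$. By Markov's inequality, $N(\vec w,X_R)\ge\vartheta$ with probability at least $1-1/B=1-\eta_R$.

By (F1), a polynomial-size non-deterministic circuit accepts all $w$ with $N(\vec w,w)\ge\vartheta$, and accepts only $w$ with $N(\vec w,w)>\vartheta/2$. As $\sum_wN(\vec w,w)=N(\vec w)$, it accepts at most $2^{B^R+1}\le2^{K_R}$ strings. ∎

To pass from uniform to samplable distributions, we adapt the hashing method of Impagliazzo and Levin (1990) to non-deterministic circuits.

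**Lemma 4.** *Suppose that, for all large $\ell$, the complement of every non-deterministic circuit of size at most $\ell$ is computed by one of size $\mathrm{poly}(\ell)$ with error at most $1/\ell$ on uniform inputs. Then H is false.*

*Proof.* Let $L$ be accepted by a non-deterministic circuit and let $\mu$ be sampled by a circuit, both of size at most $\ell$. As $\ell$ may be any sufficiently large polynomial in the input length, it suffices to compute the complement of $L$ with error $1/\ell$ under $\mu$ in size $\mathrm{poly}(\ell)$.

For $0\le k\le\ell$, (F1) yields a set $H_k$ with a polynomial-size non-deterministic circuit such that
$$\{x\mid\mu(x)\ge2^{-k}\}\subseteq H_k\subseteq\{x\mid\mu(x)>2^{-k-1}\}.$$
In particular, $|H_k|\le2^{k+1}$, and $H_\ell$ contains the support of $\mu$. Let $\kappa(x)$ be the least $k$ with $x\in H_k$. If $k\le\kappa(x)$, then $\mu(x)\le2^{1-k}$.

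Choose $c$ with $\ell^3\le2^c<2\ell^3$. Let $\mathcal H_k$ be the set of all linear maps from inputs of $L$ to $\mathbb F_2^{k+c}$, and put
$$L_k:=\{(h,h(x))\mid h\in\mathcal H_k,\ x\in H_k\cap L\}.$$
By assumption, a polynomial-size non-deterministic circuit $D_k$ computes the complement of $L_k$ with error at most $\ell^{-9}$ on uniform inputs.

Draw each $h_k\in\mathcal H_k$ uniformly. Our circuit accepts $x$ if there is a $k'$ such that $x\in H_{k'}$ and $D_k$ accepts $(h_k,h_k(x))$ for all $k\le k'$. It is correct on $x$ provided that, for every $k\le\kappa(x)$:

- (a) no $x'\in H_k\setminus\{x\}$ has $h_k(x')=h_k(x)$;
- (b) $D_k$ is correct on $(h_k,h_k(x))$.

Indeed, an $x\notin L$ is then accepted with $k'=\kappa(x)$. For $x\in L$, every eligible $k'$ is at least $\kappa(x)$, and $D_{\kappa(x)}$ rejects.

Now let $x\sim\mu$ and fix $k$. Condition (a) fails with probability at most $|H_k|2^{-k-c}\le2\ell^{-3}$. For (b), let $\nu(h,w):=\Pr[h_k=h,\ h(x)=w,\ k\le\kappa(x)]$. Separating equal from distinct pairs of inputs gives
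$$\sum_{h,w}\nu(h,w)^2\le\frac{2^{1-k}+2^{-k-c}}{|\mathcal H_k|}.$$
The circuit $D_k$ errs on at most $\ell^{-9}|\mathcal H_k|2^{k+c}$ pairs. By Cauchy–Schwarz, these have $\nu$-mass at most $\sqrt{\ell^{-9}(2^{c+1}+1)}\le3\ell^{-3}$. The total error is thus at most $5(\ell+1)\ell^{-3}\le1/\ell$, and some fixed choice of the $h_k$ meets this bound. ∎

**Theorem 2 (Lower Bound).** *Assume H. For all $\beta\in(0,1]$ and $\varepsilon>0$, no finder has cost $O(n^{1+\beta-\varepsilon})$ on the flat sequents of length at most $n$ and width at most $n^\beta$. In particular, no finder has cost $O(n^{2-\varepsilon})$ on all flat sequents.*

*Proof.* Suppose that such a finder exists. We may take $\varepsilon\le1$, and we set $R:=\lceil22/\varepsilon\rceil$. Let $\ell$ and $L$ be as in Sect. 3. Consider the statement

> $(\mathrm C_r)$ For all $h_1,\dots,h_{r-1}$, the string $X_r$ is $(K_r,\eta_r)$-confined in size $\mathrm{poly}(\ell)$.

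Lem. 3 gives $(\mathrm C_R)$. Given $(\mathrm C_{r+1})$, apply Lem. 2 to $X_r$ for each choice of $h_1,\dots,h_{r-1}$. If its second alternative holds for some choice, then the premise of Lem. 1 holds for round $r+1$, because $\eta_r\le\eta_1$. Otherwise we obtain $(\mathrm C_r)$. If the descent reaches $(\mathrm C_1)$, then the premise of Lem. 1 holds for round 1, whose address is uniform.

Only constantly many polynomials are composed along the way. So in every case, Lem. 1 gives a non-deterministic circuit of size $\mathrm{poly}(\ell)$ that computes the complement of $L$ with error at most $1/\ell$.

Any non-deterministic circuit of size at most $\ell$ can be padded with dummy inputs to define such an $L$. By averaging, the dummy inputs can afterwards be fixed without increasing the error. The premise of Lem. 4 therefore holds, contradicting H. ∎

Drucker's sublinear bound needs only a worst-case assumption. The next result shows that, for a bound of order $n^{1+\varepsilon}$, any sufficient assumption must imply average-case hardness. Its proof applies the direct product generator used by Hirahara (2021).

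An *errorless heuristic* for a language is a polynomial-size circuit family that either answers correctly or abstains, and abstains on at most a quarter of the strings of each length.

**Theorem 3 (Partial Converse).** *If every language in $\Sigma_2^p$ has an errorless heuristic, then some finder has cost $O(n\log n)$ on all sequents.*

*Proof.* Encode the sequents of length at most $n$ by $N=O(n\log n)$ bits. By Thm. 1, each invalid one, $\Phi$, has a counter-model encoded by $t=O(n^2)$ bits. Let $w(\Phi)$ be the lexicographically least such encoding. We take $N$ and $t$ to be strictly increasing, efficiently computable functions of $n$, and put $k:=N+2$.

The pairs $(M,Mw(\Phi))$, with $M\in\mathbb F_2^{k\times t}$ and $\Phi$ invalid, form a language in $\Sigma_2^p$ of density at most $2^{N-k}=1/4$. Let $D$ accept unless the heuristic for this language answers "no". Then $D$ accepts a uniform pair $(M,v)$ with probability at most $1/2$. For $w:=w(\Phi)$, it accepts every pair $(M,Mw)$.

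Replace the bits of a uniform $v$ by those of $Mw$, from left to right. At some position $i$, the acceptance probability rises by at least $1/(2k)$. Consider the predictor that, given $\rho\in\mathbb F_2^t$, inserts $\rho$ as row $i$ of $M$, and returns $v_i$ if $D$ accepts and $1-v_i$ otherwise. When $v_1,\dots,v_{i-1}$ are correct and everything else is uniform, it returns $\langle\rho,w\rangle$ with probability at least $1/2+1/(2k)$.

The finder draws $i$, the other rows, and all of $v$ uniformly. By averaging, with probability at least $2^{-k}/(2k^2)$ it obtains a predictor that is correct on a $1/2+1/(4k)$ fraction of all $\rho$. From such a predictor, the algorithm of Goldreich and Levin (1989) outputs $w$ in polynomial time with probability $1/\mathrm{poly}(k,t)$. The cost is $k+O(\log n)=O(n\log n)$. ∎

We close with the consequences for automated reasoning. A *decodable SAT encoding* is a polynomial-time map from sequents to propositional formulae that are satisfiable exactly when the sequent is invalid. It comes with a polynomial-time algorithm turning the sequent and any satisfying assignment into a counter-model.

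**Corollary 1.** *Assume H and let $0<\varepsilon<1$. For standpoint logic, and already for S5 formulae of modal depth one:*

1. *no polynomial-time procedure finds counter-models for all invalid inputs of width $m$ by guessing $O(m^{1-\varepsilon})$ colorings, however it uses them;*
2. *no decodable SAT encoding has $O(n^{2-\varepsilon})$ variables, whatever its polynomial number of clauses;*
3. *for each $\beta\in(0,1]$, the infimum of the exponents $\alpha$ such that cost $O(n^\alpha)$ is attainable at width at most $n^\beta$ equals $1+\beta$.*

*Proof.* A coloring takes at most $n$ bits and $m\le n$, so a procedure as in statement 1 has cost $O(n^{2-\varepsilon})$. An encoding as in statement 2 gives a finder of the same cost, which decodes a random assignment. Both contradict Thm. 2. Statement 3 combines Thms. 1 and 2. ∎

## 5 Conclusion and Future Work

The coloring technique raises the question of whether counter-models can be generated from far fewer bits than they contain. Under hypothesis H, we showed that guessing separately for each precisification is essentially optimal. The obstacle is specific to guessing followed by polynomial-time computation. Flat sequents can be refuted deterministically in time $2^{O(n)}$, using one truth table per box, and yet under H no finder succeeds on all of them with probability $2^{-n^{2-\varepsilon}}$.

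Three questions remain open. First, our bound concerns procedures that return a counter-model, or an object such as a saturated sequent from which one can be computed. It does not exclude shorter certificates that establish invalidity without revealing a counter-model. Second, it leaves room for savings by a factor $n^{o(1)}$. Third, Thms. 2 and 3 use different notions of average-case hardness, and it would be interesting to find one that characterizes exactly when subquadratic cost is impossible.

## References

Caridroit, T.; Lagniez, J.-M.; Le Berre, D.; de Lima, T.; and Montmirail, V. 2017. A SAT-based approach for solving the modal logic S5-satisfiability problem. In *AAAI*.

Drucker, A. 2013. Nondeterministic direct product reductions and the success probability of SAT solvers. In *FOCS*.

Drucker, A.; Nederlof, J.; and Santhanam, R. 2016. Exponential time paradigms through the polynomial time lens. In *ESA*, 36:1–36:14.

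Goldreich, O., and Levin, L. 1989. A hard-core predicate for all one-way functions. In *STOC*.

Goldwasser, S., and Sipser, M. 1986. Private coins versus public coins in interactive proof systems. In *STOC*.

Gómez Álvarez, L., and Rudolph, S. 2021. Standpoint logic: Multi-perspective knowledge representation. In *FOIS*.

Gómez Álvarez, L.; Rudolph, S.; and Strass, H. 2022. How to agree to disagree: Managing ontological perspectives using standpoint logic. In *ISWC*. arXiv:2206.06793.

Håstad, J.; Impagliazzo, R.; Levin, L.; and Luby, M. 1999. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28(4).

Hirahara, S. 2021. Average-case hardness of NP from exponential worst-case hardness assumptions. In *STOC*.

Ilango, R.; Lombardi, A.; and Tu, Y. 2026. Near-optimal one-way functions, direct product hardness and hash functions from iO and NP versus coNP. arXiv:2612.47498.

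Impagliazzo, R., and Levin, L. 1990. No better ways to generate hard NP instances than picking uniformly at random. In *FOCS*.

Ladner, R. 1977. The computational complexity of provability in systems of modal propositional logic. *SIAM J. Comput.* 6(3).

Lyon, T. S., and Gómez Álvarez, L. 2022. Automating reasoning with standpoint logic via nested sequents. In *KR*. arXiv:2205.02749.

Mahaney, S. 1982. Sparse complete sets for NP: Solution of a conjecture of Berman and Hartmanis. *J. Comput. Syst. Sci.* 25(2).

Nisan, N., and Wigderson, A. 1994. Hardness vs randomness. *J. Comput. Syst. Sci.* 49(2).

Paturi, R., and Pudlák, P. 2010. On the complexity of circuit satisfiability. In *STOC*.

Rudich, S. 1997. Super-bits, demi-bits, and NP/qpoly-natural proofs. In *RANDOM*, 85–93.

Schönhage, A. 1977. Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2. *Acta Informatica* 7.

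Tzameret, I., and Zhang, L.-M. 2024. Stretching demi-bits and nondeterministic-secure pseudorandomness. In *ITCS*.
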